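\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{problem*}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ECE}{\mathit{ECE}}
\newcommand{\MCE}{\mathit{MCE}}
\newcommand{\CCE}{\mathit{CCE}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Exact End-to-End Calibration Bounds for\\ Confidence Composition with Any Number of Monitors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A verified cyber-physical system is guaranteed to be safe only while its verification assumptions hold. Confidence composition estimates the chance of safety by combining one calibrated monitor per assumption. The known end-to-end guarantee for the product of monitors, due to Ruchkin et al., covers two monitors and depends on their variances and maximum calibration errors. Under weaker preconditions, we determine the exact worst-case expected calibration error of the product for any number of monitors. It is at most $r+e+(1-r)(1-e)\kappa_n$, where $r$ measures safety relevance and $e$ is the sum of the monitors' expected calibration errors. The optimal constant $\kappa_n$ is about $0.098$ for two monitors and stays below $0.21$ for every $n$. We also prove that a product of conservative monitors is conservative. Finally, we give a composition function that halves the constant and show that no function does better.
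\end{abstract}

\section{Introduction}

Formal verification can certify a system with a learned controller, provided that its initial state, dynamics, and sensors satisfy certain assumptions. A deployed system usually cannot observe whether they do. It can, however, run a monitor that reports a confidence in each assumption. For these reports to support a decision, such as switching to a backup controller, they need to be turned into one trustworthy confidence in safety.

The \textsc{CoCo} framework of Ruchkin et al.~\cite{coco} does so with a composition function. Its key result is an end-to-end bound on the expected calibration error ($\ECE$) of the composed confidence with respect to the safety event $\Phi$. For the product of two monitors, Theorems~2 and~6 of~\cite{coco} give
\begin{equation}\label{eq:old}
\ECE(M_1M_2,\Phi)\le r_1+r_2+\max\Big[4e_1e_2,\ \sqrt{\Var[M_1]\Var[M_2]}+e_1+e_2+e_1e_2\Big].
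\end{equation}
Here $r_1,r_2$ measure the safety relevance of the model and the assumptions, and $e_1,e_2$ bound the \emph{maximum} calibration errors of the monitors.

This guarantee leaves several questions open. It is limited to two monitors, and its authors pose the case of three or more as future work, along with the choice of the best composition function. It relies on a precondition about conditional variances that they support only empirically. Also, its variance term can reach $1/4$ and penalizes good monitors, because at a fixed base rate a calibrated monitor has more variance when it is more accurate.

This paper finds the exact worst case for every number $n$ of monitors. Let $r=\max[r_1,r_2]$, and let $e\le 1$ bound the sum of the monitors' \emph{expected} calibration errors. Our main result, Theorem~\ref{th:main}, gives the supremum of the end-to-end error as a function of $n$, $e$, and $r$. In particular,
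\begin{equation}\label{eq:new}
\ECE(M_1\cdots M_n,\Phi)\le r+e+(1-r)(1-e)\,\kappa_n,\qquad \kappa_2<0.1,\quad \kappa_n<0.21\ \text{ for all } n.
\end{equation}
Thus, the error caused by composition itself does not accumulate as monitors are added.

The proof rests on a new inequality: a product of calibrated monitors can be underconfident only to the extent that several assumptions fail \emph{together}. Conditional independence limits how often this happens, and the resulting bound is attained.

In summary, we contribute:
\begin{itemize}
\item The exact range of the probability of $n$ assumptions given the product of their calibrated monitors (Theorem~\ref{th:range}).
\item Exact end-to-end bounds on calibration and conservatism for every $n$ (Theorems~\ref{th:main} and~\ref{th:cce}).
\item A composition function with the optimal constant $\kappa_n/2$ (Theorem~\ref{th:mid}).
\item A variance-based bound for arbitrary propositional formulas, which is never worse than~\eqref{eq:old} where~\eqref{eq:old} applies (Theorem~\ref{th:formula}).
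\end{itemize}

Section~\ref{sec:bg} recalls the setting, and Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:main} states the results, Section~\ref{sec:eval} compares the bounds numerically, and Section~\ref{sec:disc} discusses their scope. All proofs are in the appendix.

\section{Background}\label{sec:bg}

We use the setting of~\cite{coco} and recall only its probabilistic content. Events are identified with their indicators, and relations between random variables hold almost surely.

\subsection{Verification}

A trace of the real system is drawn at random. Let $\Phi$ be the event that it is safe and $B$ the event that it is also a trace of the verified model. Let $A$ be the event that it is a trace of that model under the verification assumption.

\begin{definition}[Sufficiency and safety relevance]\label{def:rel}
The assumption is \emph{sufficient} if $A\subseteq B\cap\Phi$. The model and the assumption are \emph{safety-relevant} up to $r_1,r_2\in[0,1]$, respectively, if
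\[
\Pr(\Phi\wedge\neg B)\le r_1\Pr(\neg B),\qquad \Pr(\Phi\wedge B\wedge\neg A)\le r_2\Pr(B\wedge\neg A).
\]
\end{definition}

The events $\neg B$ and $B\wedge\neg A$ partition $\neg A$. Adding the two inequalities therefore gives
\begin{equation}\label{eq:rel}
\Pr(\Phi\wedge\neg A)\le r\Pr(\neg A),\qquad r:=\max[r_1,r_2].
\end{equation}
Except in Theorem~\ref{th:formula}, the assumption is a conjunction $A=A_1\wedge\dots\wedge A_n$ with $n\ge2$.

\subsection{Confidence Monitoring}

A \emph{monitor} is a random variable $M$ with values in $[0,1]$. Its expected, maximum~\cite{naeini}, and conservative~\cite{coco} calibration errors with respect to an event $H$ are
\begin{align*}
\ECE(M,H)&:=\E\,|\Pr(H\mid M)-M|,\\
\MCE(M,H)&:=\esssup|\Pr(H\mid M)-M|,\\
\CCE(M,H)&:=\esssup\,[M-\Pr(H\mid M)].
\end{align*}
Both $\ECE$ and $\CCE$ are at most $\MCE$. A monitor is \emph{conservative} if $\CCE\le0$. Each assumption $A_i$ has a monitor $M_i$. Unlike~\cite{coco}, we do not require monitors to have densities.

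\section{Related Work}\label{sec:rel}

Three lines of research bear on this paper: calibrated safety monitoring, aggregation of probabilities, and feasibility of joint beliefs.

The closest work is~\cite{coco}, from which we take the framework, the product composition, and the independence conditions. Later research obtained calibrated safety estimates by other means. Cleaveland et al.~\cite{cleaveland} prove conservatism for a monitor that combines probabilistic model checking with a calibrated state estimator. Mao et al.~\cite{mao} calibrate learned safety predictors with conformal methods. Neither composes monitors of separate assumptions, and we know of no later improvement of~\eqref{eq:old}.

Aggregation is known to destroy calibration when several forecasts concern the same event~\cite{ranjan}, and robust aggregation rules for that setting were studied recently~\cite{guo}. For different events, King et al.~\cite{king} multiply the confidences of sub-claims under conditional independence. Bhardwaj et al.~\cite{bhardwaj} bound the overall success probability of a pipeline from measured moments. Our question concerns the success probability \emph{conditional on the composed confidence}, which can differ from that confidence even for independent assumptions.

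Which joint distributions of calibrated beliefs can occur is a classical question~\cite{dawid,burdzy}. Arieli et al.~\cite{arieli} answer it with no-trade inequalities, in which each agent's stake depends only on that agent's belief. Kato~\cite{kato} extends this duality to logically related events and derives lower bounds on the forecasts' own calibration errors. We borrow the idea of such stakes for Lemma~\ref{lem:surplus}, together with the standard technique of optimizing a symmetric sum two variables at a time. The particular stake, the resulting inequality, and the extremal distributions are, to our knowledge, new.

\section{Exact Bounds for Confidence Composition}\label{sec:main}

We first state the preconditions. Then we bound the probability of the assumptions given the composed confidence and carry that bound over to safety. The last subsection goes beyond the product.

\subsection{Preconditions}

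Let $M_C:=M_1\cdots M_n$. We consider the following conditions, with $e_i\in[0,1]$:
\begin{itemize}
\item[(P0)] Sufficiency and safety relevance up to $r_1,r_2$ hold as in Definition~\ref{def:rel}.
\item[(P1)] $\ECE(M_i,A_i)\le e_i$ for each $i$. We write $e:=\sum_i e_i$.
\item[(P2)] $A_i\perp M_C\mid M_i$ for each $i$.
\item[(P3)] $\Pr(A\mid M_C)=\prod_i\Pr(A_i\mid M_C)$.
\end{itemize}
For $n=2$, condition (P3) says exactly that $A_1\perp A_2\mid M_C$. Hence (P0)--(P3) are the preconditions of~\eqref{eq:old}, with $\MCE$ weakened to $\ECE$ and the requirement $\Var(M_i\mid M_C)\le\Var(M_i)$ removed. For $n\ge3$, condition (P3) is weaker than mutual independence of the assumptions given $M_C$.

\begin{problem*}[Worst-case end-to-end calibration]
Find the supremum of $\ECE(M_C,\Phi)$ over all joint distributions of the events and monitors that satisfy \textup{(P0)--(P3)}.
\end{problem*}

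\subsection{Error Bounds for Product Composition}

Let $K:=\sum_i(1-A_i)$ count the violated assumptions, and let
\[
D:=\sum_{i=1}^n\E\big[\,|\Pr(A_i\mid M_i,M_C)-M_i|\ \big|\ M_C\big]
\]
be the monitors' total error at a given composed confidence. Under (P1) and (P2), $\E[D]\le e$. For $x,y\in[0,1]$, define
\[
L_n(x):=\frac1{n-1}\sum_{j=1}^{n-1}x^{j/n},\qquad G_n(y):=n-1+y-n\,y^{1/n}.
\]
Our central lemma charges underconfidence to the violations beyond the first one. It needs no preconditions.

\begin{lemma}[Simultaneous violations]\label{lem:surplus}
For every joint distribution,
\[
\Pr(A\mid M_C)-M_C\le L_n(M_C)\,\E[(K-1)_+\mid M_C]+D.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:surplus}.\end{proof}

Under (P3), the expectation on the right is at most $G_n(\Pr(A\mid M_C))$. This motivates the next definition, which is shown to be well posed at the start of the appendix.

\begin{definition}[Upper envelope]
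Let $U_n(x)$ be the unique $y\in[x,1]$ with $y-x=L_n(x)\,G_n(y)$. For $w\in[0,1]$, let
\[
\kappa_n(w):=\max_{x\in[0,1]}[\,w\,U_n(x)-x\,],\qquad \kappa_n:=\kappa_n(1).
\]
\end{definition}

For example, $y=U_2(x)$ solves $y-x=\sqrt x\,(1-\sqrt y)^2$.

\begin{theorem}[Exact range for product composition]\label{th:range}
If \textup{(P3)} holds, then:
\[
M_C-D\le\Pr(A\mid M_C)\le U_n(M_C)+D.
\]
For every $x\in[0,1]$, each of the values $\Pr(A)=x$ and $\Pr(A)=U_n(x)$ occurs in a distribution with $M_C\equiv x$ that satisfies \textup{(P1)--(P3)} with $e=0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:range}.\end{proof}

The upper end mixes two situations that the product cannot tell apart. In one, a single monitor reports $x$ and the others report $1$. In the other, every monitor reports $x^{1/n}$, and the assumptions hold or fail together.

\begin{lemma}[Size of the constant]\label{lem:const}
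We have $\kappa_2<0.1$ and $\kappa_n\le\kappa_{n+1}<0.21$ for every $n\ge2$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:const}.\end{proof}

\subsection{End-to-End Bound on Calibration Error}

We can now state the main result. For $e,r\in[0,1]$, define
\begin{equation}\label{eq:W}
W_n(e,r):=\min_{\theta\in[0,1]}\Big[1-\theta(1-r-e)+(1-e)\,\kappa_n\big(\theta(1-r)\big)\Big].
\end{equation}

\begin{theorem}[Exact end-to-end bound on $\ECE$]\label{th:main}
If \textup{(P0)--(P3)} hold with $e\le1$, then:
\[
\ECE(M_C,\Phi)\le W_n(e,r)\le r+e+(1-r)(1-e)\,\kappa_n.
\]
Moreover, for all $n\ge2$, all $r_1,r_2$, and all $e_1,\dots,e_n$ with $e\le1$:
\begin{itemize}
\item[(a)] The supremum of $\ECE(M_C,\Phi)$ under \textup{(P0)--(P3)} equals $W_n(e,r)$. For $r=0$, it equals $e+(1-e)\kappa_n$.
\item[(b)] If the assumptions must also be mutually independent given $M_C$, the supremum is still $W_2(e,r)$ for $n=2$, and it is at least $W_n(e,r)-\kappa_n/n$ for every $n$.
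\end{itemize}
\end{theorem}
\begin{proof}See Appendices~\ref{app:upper} and~\ref{app:lower}.\end{proof}

Since $W_n(1,r)=1$, no nontrivial bound exists for $e\ge1$. For $e=0$, the supremum is attained with a constant $M_C$, so restoring the $\MCE$ and variance preconditions of~\cite{coco} would not lower $\kappa_2$.

In practice, independence holds only approximately. The same proof shows what its failure costs.

\begin{corollary}[Bound without independence]\label{cor:robust}
If \textup{(P0)} holds and $\E[D]\le e\le1$, then:
\[
\ECE(M_C,\Phi)\le W_n(e,r)+\E\Big|\Pr(A\mid M_C)-\prod_i\Pr(A_i\mid M_C)\Big|.
\]
\end{corollary}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The error $\kappa_n$ lies entirely on the side of caution, as the next theorem shows.

\begin{theorem}[Exact end-to-end bound on $\CCE$]\label{th:cce}
If \textup{(P0)}, \textup{(P2)}, and \textup{(P3)} hold and $\CCE(M_i,A_i)\le e_i$ for each $i$, then:
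\[
\CCE(M_C,\Phi)\le1-\prod_i(1-e_i).
\]
The bound is attained for all $e_1,\dots,e_n\in[0,1]$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:cce}.\end{proof}

For $n=2$ and $e_1+e_2\le1$, the bound from Corollary~5 and Theorem~7 of~\cite{coco} exceeds ours by $(1-e_1-e_2)^2/4$. For perfectly calibrated monitors, that bound is $1/4$ and ours is $0$.

\subsection{Other Composition Functions}

Theorem~\ref{th:range} suggests reporting the middle of the feasible range. This requires no joint data about the monitors.

\medskip\noindent\textbf{Midpoint composition:} $\;M^*:=\big(M_C+U_n(M_C)\big)/2$.

\begin{theorem}[Optimal composition function]\label{th:mid}
If \textup{(P0)--(P3)} hold, then:
\[
\ECE(M^*,\Phi)\le r+e+\kappa_n/2.
\]
Conversely, for every measurable $C:[0,1]^n\to[0,1]$, some distribution satisfying \textup{(P0)--(P3)} with $r=e=0$ has $\ECE(C(M_1,\dots,M_n),\Phi)\ge\kappa_n/2$.
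\end{theorem}
\begin{proof}See Appendix~\ref{app:mid}.\end{proof}

In this theorem, (P2) and (P3) always refer to the product, so all functions are compared on the same distributions. The midpoint gains its calibration by giving up conservatism.

Finally, we treat low-variance monitors and general formulas. For a propositional formula $\psi$, let $C_\psi(m_1,\dots,m_n)$ be the probability that $\psi$ is true when its arguments are independently true with probabilities $m_i$. This polynomial is multilinear. Let $c_{ij}:=\max_{[0,1]^n}|\partial_i\partial_jC_\psi|$ for $i<j$. Then $c_{ij}\le2$, and $c_{ij}=1$ for a conjunction.

\begin{theorem}[End-to-end bound for any formula]\label{th:formula}
Let $n\ge1$, $A=\psi(A_1,\dots,A_n)$, and $M_C=C_\psi(M_1,\dots,M_n)$. If \textup{(P0)--(P2)} hold and
\[
\Pr(A\mid M_C)=C_\psi\big(\Pr(A_1\mid M_C),\dots,\Pr(A_n\mid M_C)\big),
\]
as is the case under mutual independence given $M_C$, then:
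\[
\ECE(M_C,\Phi)\le r+e+\sum_{i<j}c_{ij}\sqrt{\Var[M_i]\Var[M_j]}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:formula}.\end{proof}

For a conjunction of two assumptions, this bound is at most~\eqref{eq:old} for all parameter values. For $n=1$, it is Theorem~6 of~\cite{coco} with $r_1+r_2$ replaced by $\max[r_1,r_2]$.

\section{Evaluation}\label{sec:eval}

This section compares the bounds numerically; we ran no new case studies. Table~\ref{tab:kappa} lists approximate values of $\kappa_n$, on which no proof depends. Table~\ref{tab:cmp} evaluates the end-to-end bounds in four settings. To make~\eqref{eq:old} applicable, it treats each $e_i$ as a bound on $\MCE$.

\begin{table}[ht]
\centering
\begin{tabular}{c|cccccc}
$n$ & 2 & 3 & 4 & 5 & 10 & $\to\infty$\\\hline
$\kappa_n$ & 0.098 & 0.132 & 0.149 & 0.159 & 0.180 & 0.201
\end{tabular}
\caption{Worst-case $\ECE$ of the product when $r=e=0$.}\label{tab:kappa}
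\end{table}

\begin{table}[ht]
\centering
\begin{tabular}{cccc|ccc|c}
 & & & & \multicolumn{3}{c|}{Product} & Midpoint\\
$n$ & $e_i$ & $r_1=r_2$ & $\Var[M_i]$ & Bound~\eqref{eq:old} & Bound~\eqref{eq:new} & Thm.~\ref{th:formula} & Thm.~\ref{th:mid}\\\hline
2 & 0 & 0 & 0.20 & 0.200 & 0.098 & 0.200 & 0.049\\
2 & 0.02 & 0.05 & 0.20 & 0.340 & 0.180 & 0.290 & 0.139\\
2 & 0.02 & 0.05 & 0.02 & 0.160 & 0.180 & 0.110 & 0.139\\
10 & 0.004 & 0.05 & 0.20 & n/a & 0.254 & $>1$ & 0.180
\end{tabular}
\caption{End-to-end bounds on $\ECE$, rounded to three decimals.}\label{tab:cmp}
\end{table}

\textbf{Informative monitors benefit most:} in the first two rows, the guarantee for the product improves by a factor of about two. In the third row the variances are small, and Theorem~\ref{th:formula} is the better tool.

\textbf{The guarantee scales:} with ten monitors, the variance-based bound is vacuous, while~\eqref{eq:new} remains useful.

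\section{Discussion and Conclusion}\label{sec:disc}

Our exactness claims concern the class of distributions defined by (P0)--(P3), and the extremal monitors take finitely many values. Narrower classes may admit smaller bounds. Under mutual conditional independence with $n\ge3$, we locate the worst case only to within $\kappa_n/n$. We also leave open the exact worst case under positive $\MCE$ bounds, under prescribed variances, and for general formulas.

In conclusion, we determined the worst-case end-to-end calibration and conservatism errors of product composition for any number of monitors. A designer may split a conjunctive assumption into as many parts as is convenient. As long as (P2) and (P3) hold, composition adds less than $0.21$ to the errors of the model, assumptions, and monitors, and it adds no overconfidence. If calibration matters more than conservatism, the midpoint composition halves that constant.

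\appendix
\section*{Appendix}

The proofs share the following notation:
\[
X:=M_C,\quad P:=\Pr(A\mid X),\quad p_i:=\Pr(A_i\mid X),\quad \mu_i:=\E[M_i\mid X],\quad Z:=\Pr(\Phi\wedge\neg A\mid X).
\]
By the tower property,
\begin{equation}\label{eq:pmu}
\sum_i|p_i-\mu_i|\le D.
\end{equation}
Under (P0), sufficiency and~\eqref{eq:rel} give
\begin{equation}\label{eq:Z}
\Pr(\Phi\mid X)=P+Z,\qquad 0\le Z\le1-P,\qquad \E[Z]\le r\,\E[1-P].
\end{equation}

Let $F_x(y):=y-x-L_n(x)G_n(y)$. On $[0,1]$, the function $G_n$ is convex and nonincreasing with $G_n(1)=0$, and $L_n$ increases from $0$ to $1$. So $F_x$ is continuous and concave, and it increases with slope at least $1$. Since $F_x(x)\le0\le1-x=F_x(1)$, it has a unique zero $U_n(x)$, which lies in $[x,1]$. Because $F_x(y)$ is continuous and decreasing in $x$, the slope bound shows that $U_n$ is continuous and increasing. Also, $U_n(0)=0$, $U_n(1)=1$, and
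\begin{equation}\label{eq:kw}
0\le\kappa_n(w)\le w\,\kappa_n\le w.
\end{equation}

\section{Proof of Lemma~\ref{lem:surplus}}\label{app:surplus}
\begin{proof}
\textbf{Step 1: an extremal problem.} Fix $c>0$ and $V\ge1$. We claim that the maximum of $f(u)=\sum_i1/(c+u_i)$ over $u_i\ge1$ with $\prod_iu_i=V$ is attained at $(1,\dots,1,V)$ or at $(V^{1/n},\dots,V^{1/n})$.

For two coordinates $u,v$,
\[
\frac1{c+u}+\frac1{c+v}=\frac{2c+(u+v)}{c^2+uv+c(u+v)}.
\]
With $uv$ fixed, the derivative of the right side in $u+v$ has the sign of $uv-c^2$. By compactness, we can choose a maximizer of $f$ whose largest coordinate is as large as possible. Order it so that $u_1\le\dots\le u_n$. If $u_{n-1}=1$, it is the first candidate.

Suppose that $u_{n-1}>1$. If $u_{n-1}u_n\ge c^2$, replace this pair with $(1,u_{n-1}u_n)$. The sum of the pair grows, so $f$ does not decrease, while the largest coordinate grows. This contradicts our choice. Hence every pair has product below $c^2$. Replacing two unequal coordinates with their geometric mean would then strictly increase $f$. So all coordinates are equal, which proves the claim.

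\textbf{Step 2: the stake.} Fix $x\in(0,1)$, and put $s=x^{1/n}$ and $L=L_n(x)\in(x,1)$. For $m\in[x,1]$, define
\[
h_x(m):=\frac{L}{m+\beta(1-m)},\qquad\beta:=\frac{L-x}{1-x}\in(0,1).
\]
This function decreases from $h_x(x)=1$ to $h_x(1)=L$. Let $S=1+s+\dots+s^{n-1}$. Then $sS=x+(n-1)L$ and $(1-s)S=1-x$. It follows that $S\,(s+\beta(1-s))=nL$, that is, $h_x(s)=S/n$.

Let $m_1,\dots,m_n\in[0,1]$ have product $x$, so that each $m_i\ge x$. With $c=(1-\beta)/\beta$, we have $m\,h_x(m)=(L/\beta)/(c+1/m)$. By Step~1 with $u_i=1/m_i$, the sum $\sum_im_ih_x(m_i)$ is largest at $(1,\dots,1,x)$ or at $(s,\dots,s)$. Its values there are $(n-1)L+x$ and $sS$, which are equal. Hence
\begin{equation}\label{eq:stake1}
\sum_im_ih_x(m_i)\le x+(n-1)L.
\end{equation}
Summing the identity $m\,h_x(m)+\beta(1-m)h_x(m)=L$ and using~\eqref{eq:stake1}, we get
\begin{equation}\label{eq:stake2}
\sum_i(1-m_i)h_x(m_i)\ge\frac{L-x}{\beta}=1-x.
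\end{equation}

\textbf{Step 3: a pointwise inequality.} For $a\in\{0,1\}^n$ with $k$ zeros, we claim that
\begin{equation}\label{eq:point}
\prod_ia_i-x\le L_n(x)\,(k-1)_++\sum_ih_x(m_i)(a_i-m_i).
\end{equation}
For $k=0$, this is~\eqref{eq:stake2}. For $k\ge1$, the left side is $-x$. By $h_x\ge L$ and~\eqref{eq:stake1}, the right side is at least
\[
(k-1)L+(n-k)L-x-(n-1)L=-x.
\]
Inequality~\eqref{eq:point} also holds for $x=1$ with $h_1:=0$. For $x=0$, it holds with $h_0(m):=\mathbf 1[m=0]$, because then some $m_i$ is zero. In every case $0\le h_x\le1$, and $h_x(m)$ is jointly measurable in $(x,m)$.

\textbf{Step 4: expectations.} Apply~\eqref{eq:point} with $x=X$, $m_i=M_i$, and $a_i=A_i$, and take expectations given $X$. The last sum contributes
\[
\sum_i\E\big[h_X(M_i)\big(\Pr(A_i\mid M_i,X)-M_i\big)\ \big|\ X\big]\le D.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:range}}\label{app:range}
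\begin{proof}
Let $Q:=\prod_ip_i$. We first derive inequalities that hold without (P3).

\textbf{Lower bound.} The conditional H\"older inequality gives $X^{1/n}=\E[\prod_iM_i^{1/n}\mid X]\le\prod_i\mu_i^{1/n}$, so
\begin{equation}\label{eq:holder}
X\le\prod_i\mu_i.
\end{equation}
On $[0,1]^n$, the product is $1$-Lipschitz in each factor. Thus~\eqref{eq:pmu} yields
\begin{equation}\label{eq:low}
X-Q\le\min[D,1].
\end{equation}

\textbf{Upper bound.} Since $(K-1)_+=K-1+A$, the AM--GM inequality gives
\begin{equation}\label{eq:amgm}
\E[(K-1)_+\mid X]=n-\sum_ip_i-1+P\le n-1+P-nQ^{1/n}.
\end{equation}
By Lemma~\ref{lem:surplus},
\[
(1-L_n(X))\,P-X-L_n(X)\,(n-1-nQ^{1/n})\le D.
\]
The left side is nondecreasing in $P$ and in $Q$. Replacing both with their minimum gives
\begin{equation}\label{eq:up}
F_X(\min[P,Q])\le D.
\end{equation}
Under (P3) we have $P=Q$. Then~\eqref{eq:low} gives $P\ge X-D$. Since $F_X$ has slope at least $1$ and vanishes at $U_n(X)$, inequality~\eqref{eq:up} gives $P\le U_n(X)+D$.

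\textbf{Attainment.} Condition (P2) is automatic when $X$ is constant. Constant monitors $M_i\equiv m_i$, with independent assumptions of probabilities $m_i$, give $\Pr(A)=\prod_im_i$. This attains the lower end for every $x$, and also the upper end for $x\in\{0,1\}$.

For $x\in(0,1)$, let $s=x^{1/n}$ and $t\in[0,1]$, and consider this mixture:
\begin{itemize}
\item With probability $1-t$, choose $i$ uniformly. Monitor $i$ outputs $x$, and $A_i$ holds with probability $x$. All other monitors output $1$, and their assumptions hold.
\item With probability $t$, all monitors output $s$. All assumptions hold with probability $s$, and otherwise all fail.
\end{itemize}
Every monitor is perfectly calibrated, and $X\equiv x$. We have
\[
P=(1-t)x+ts,\qquad p_i=p:=(1-t)\Big(1-\frac{1-x}n\Big)+ts.
\]
At $t=0$, Bernoulli's inequality gives $p^n\ge x=P$. At $t=1$, we have $p^n=x<s=P$. By continuity, some $t$ gives $p^n=P$, which is (P3). For this $t$, equality holds in~\eqref{eq:amgm}, so
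\[
G_n(P)=\E[(K-1)_+]=t(n-1)(1-s).
\]
Also, $P-x=t(s-s^n)=t(n-1)(1-s)L_n(x)$. Therefore $P-x=L_n(x)G_n(P)$, that is, $P=U_n(x)$.
\end{proof}

We call the distribution above with $X\equiv x$ and $\Pr(A)=U_n(x)$ the \emph{extremal block} at level $x\in[0,1]$.

\section{Proof of Lemma~\ref{lem:const}}\label{app:const}
\begin{proof}
Write $U_2(x)=p^2$, so that the gap $g=p^2-x$ equals $\sqrt x\,(1-p)^2$. If $g\ge0.1$, then
\[
0.01\le g^2\le(p^2-0.1)(1-p)^4.
\]
On $[0,1]$, the right side is largest at $p=(1+\sqrt{3.4})/6$, where it is below $0.0096$. This contradiction gives $\kappa_2<0.1$.

Add to an extremal block an assumption that always holds and a monitor that always outputs $1$. Theorem~\ref{th:range} for $n+1$ monitors then gives $U_n(x)\le U_{n+1}(x)$, so $\kappa_n\le\kappa_{n+1}$.

Fix $x\in(0,1)$ and let $u=\lim_nU_n(x)$. We have $L_n(x)\to L_\infty(x):=\int_0^1x^t\,dt=(1-x)/\ln(1/x)$. Uniformly on $[x,1]$, we also have $G_n(y)\to G_\infty(y):=y-1-\ln y$. Hence $u-x=L_\infty(x)G_\infty(u)$.

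Suppose that $u-x\ge0.21$. Then $x\le0.79$, so $x$ lies in one of the intervals $[a,b]$ below. Since $L_\infty$ increases and $G_\infty$ decreases, $u-x\le L_\infty(b)\,G_\infty(a+0.21)$. The entries are rounded upward.
\[
\begin{array}{c|ccc}
{[a,b]} & L_\infty(b) & G_\infty(a+0.21) & \text{product}\\\hline
{[0,\,0.025]} & 0.2644 & 0.7707 & 0.2038\\
{[0.025,\,0.04]} & 0.2983 & 0.6832 & 0.2038\\
{[0.04,\,0.055]} & 0.3259 & 0.6363 & 0.2074\\
{[0.055,\,0.07]} & 0.3498 & 0.5931 & 0.2075\\
{[0.07,\,0.09]} & 0.3780 & 0.5530 & 0.2091\\
{[0.09,\,0.12]} & 0.4151 & 0.5040 & 0.2093\\
{[0.12,\,0.17]} & 0.4685 & 0.4387 & 0.2056\\
{[0.17,\,0.3]} & 0.5815 & 0.3476 & 0.2022\\
{[0.3,\,0.79]} & 1 & 0.1834 & 0.1834
\end{array}
\]
Every product is below $0.21$, a contradiction. So $U_n(x)-x<0.21$ on $(0,1)$. The gap is continuous and vanishes at $0$ and $1$, so $\kappa_n<0.21$.
\end{proof}

\section{Proof of Theorem~\ref{th:main} (Upper Bound) and Corollary~\ref{cor:robust}}\label{app:upper}
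\begin{proof}
We prove the corollary. Let $\Delta:=|P-Q|$, which vanishes under (P3). Fix $\theta\in[0,1]$ and put
\[
w:=\theta(1-r),\qquad k:=\kappa_n(w),\qquad b:=1-w+k,\qquad\Lambda(d):=b+(1+\theta r-b)\,d.
\]
By~\eqref{eq:kw}, $\theta r\le1-w\le b\le1$. In particular, $\Lambda$ is nondecreasing.

\textbf{Step 1.} We show that, for $x,y\in[0,1]$ and $d\ge0$,
\begin{equation}\label{eq:chord}
F_x(y)\le d\quad\Longrightarrow\quad wy-x\le k+(w-k)\,d.
\end{equation}
If $y\le U_n(x)$, then $wy-x\le k$. Otherwise, $y=(1-\tau)U_n(x)+\tau$ for some $\tau\in(0,1]$. Concavity of $F_x$ gives $d\ge\tau F_x(1)=\tau(1-x)$. Since $0\le w-k\le1$,
\begin{align*}
wy-x&=(1-\tau)\big(wU_n(x)-x\big)+\tau(w-x)\le k+\tau(w-k-x)\\
&\le k+\tau(w-k)(1-x)\le k+(w-k)\,d.
\end{align*}

\textbf{Step 2.} Let
\[
T:=|P+Z-X|+\theta\,\big(r(1-P)-Z\big).
\]
By~\eqref{eq:Z}, $\ECE(X,\Phi)\le\E[T]$. We show that $T\le\Lambda(D)+\Delta$ in two cases.

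\textbf{Case $P+Z\ge X$:} Since $Z\le1-P$,
\[
T=P-X+(1-\theta)Z+\theta r(1-P)\le P-X+(1-w)(1-P)=1-w+wP-X.
\]
We have $P\le\min[P,Q]+\Delta$. By~\eqref{eq:up} and~\eqref{eq:chord},
\[
T\le1-w+k+(w-k)D+\Delta=b+(1-b)D+\Delta\le\Lambda(D)+\Delta.
\]

\textbf{Case $P+Z<X$:} Let $d=\min[D,1]$. By~\eqref{eq:low},
\[
T\le X-P+\theta r\le d+\theta r+\Delta.
\]
Moreover, $\Lambda(d)-(d+\theta r)=(b-\theta r)(1-d)\ge0$ and $\Lambda(d)\le\Lambda(D)$.

\textbf{Step 3.} Since $\Lambda$ is affine and nondecreasing and $\E[D]\le e$, we get $\ECE(X,\Phi)\le\Lambda(e)+\E[\Delta]$. Here
\[
\Lambda(e)=(1-e)b+e(1+\theta r)=1-\theta(1-r-e)+(1-e)k.
\]
Minimizing over $\theta$ proves the corollary, and hence the first inequality of the theorem. The second follows by taking $\theta=1$ in~\eqref{eq:W} and using~\eqref{eq:kw}.
\end{proof}

\section{Proof of Theorem~\ref{th:main} (Exactness)}\label{app:lower}
\begin{proof}
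\textbf{Part (a).} Let $\mathcal H\subset\mathbb R^2$ be the convex hull of the graph of $U_n$. It is compact, and
\[
W_n(e,r)=\min_{\theta\in[0,1]}\ \max_{(x,y)\in\mathcal H}\Big[1-\theta(1-r-e)+(1-e)\big(\theta(1-r)y-x\big)\Big].
\]
By the minimax theorem~\cite{sion}, a minimum and a maximum over compact convex sets commute for a continuous function that is affine in each argument. Hence
\begin{equation}\label{eq:primal}
W_n(e,r)=\max_{(x,y)\in\mathcal H}\Big[\min\big[1,\ r+e+(1-r)(1-e)y\big]-(1-e)x\Big].
\end{equation}
If $re=0$, the inner minimum always equals its second argument, so the maximum is attained on the graph itself. For $r=0$, this gives $W_n(e,0)=e+(1-e)\kappa_n$.

Write a maximizer of~\eqref{eq:primal} as a finite convex combination $(\bar x,\bar y)=\sum_j\lambda_j\,(x_j,U_n(x_j))$ with distinct $x_j$. Given $\delta\in(0,1)$, choose distinct $\xi_1,\dots,\xi_n\in(1-\delta,1)$ that differ from every $x_j$ and from every monitor output in the extremal blocks at the levels $x_j$. Mix the following blocks:
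\begin{itemize}
\item With probability $(1-e)\lambda_j$, use the extremal block at level $x_j$.
\item With probability $e_i$, use the $i$-th \emph{faulty block}: $M_i=\xi_i$ and $A_i$ fails, while all other monitors output $1$ and their assumptions hold.
\end{itemize}
The value of $X$ identifies the block. Each block satisfies (P3), so the mixture does too. Furthermore,
\[
\Pr(A_i\mid M_i,X)=M_i\,\mathbf 1[M_i\ne\xi_i].
\]
This depends only on $M_i$, which proves (P2). It also gives $\ECE(M_i,A_i)=e_i\xi_i\le e_i$, which proves (P1).

We have $\Pr(A)=(1-e)\bar y$. Using an independent coin, choose a subevent of $\neg A$ that lies within the extremal blocks and has probability
\[
\min\big[(1-e)(1-\bar y),\ r\Pr(\neg A)\big].
\]
Let $\Phi$ be its union with $A$. Then (P0) holds with $B=A$ if $r_1=r$, and with $B$ the sure event otherwise. Also, $\Pr(\Phi)=\min[1-e,\ r+(1-r)(1-e)\bar y]$.

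The extremal blocks contribute at least $\Pr(\Phi)-(1-e)\bar x$ to $\ECE(X,\Phi)$. The faulty blocks contribute $\sum_ie_i\xi_i\ge e-\delta$. By~\eqref{eq:primal}, the total is at least $W_n(e,r)-\delta$. Letting $\delta\to0$ proves (a).

\textbf{Part (b).} For $n=2$, condition (P3) is conditional independence, so (a) applies. For general $n$, the faulty blocks and the extremal blocks at levels $0$ and $1$ are deterministic, so their assumptions are independent. It suffices to replace the extremal block at each level $x\in(0,1)$ with a finitely supported block that has $X\equiv x$, perfectly calibrated monitors, mutually independent assumptions, and
\begin{equation}\label{eq:goal}
\Pr(A)\ge U_n(x)-\kappa_n/n.
\end{equation}
Indeed, the construction in (a) then loses at most $\kappa_n/n$ in $\bar y$, and hence in its bound on the error.

Let $s=x^{1/n}$ and $o(v):=v/(1-v)$. For $1\le j\le n$, let $v_j:=s^{n-j+1}$. \emph{Pattern $j$} consists of one entry $v_j$, another $j-1$ entries $s$, and $n-j$ entries $1$. Its product is $x$. Let the assumptions fail independently with probability $q$, and put $\pi_j:=\Pr(K=j)$. Define the nonnegative numbers
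\[
\alpha_j:=\pi_j\,o(v_j)\quad(1\le j<n),\qquad
\alpha_n:=\pi_n\,o(s)+\frac1n\sum_{j=1}^{n-1}(j-1)\,\pi_j\,\big(o(s)-o(v_j)\big).
\]
Their sum is
\begin{equation}\label{eq:alpha}
\sum_{j=1}^n\alpha_j=\sum_{j=1}^n\pi_j\Big[\frac{n-j+1}{n}\,o(v_j)+\frac{j-1}{n}\,o(s)\Big].
\end{equation}
This sum is below $\pi_0$ at $q=0$ and above $\pi_0$ at $q=1$. Choose $q\in(0,1)$ at which it equals $\pi_0$.

If $K=j\ge1$, the monitors output pattern $j$, with its $j$ entries below $1$ assigned uniformly at random to the violated assumptions. If $K=0$, they output a uniformly permuted pattern $j$ with probability $\alpha_j/\pi_0$.

We check calibration. A monitor outputs $1$ only when its assumption holds. By symmetry, an output $v<1$ is calibrated if the expected number of satisfied assumptions with output $v$ is $o(v)$ times the expected number of violated ones. For $v=v_j$ with $j<n$, these numbers are $\alpha_j$ and $\pi_j$. For $v=s$, they are
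\[
n\alpha_n+\sum_{j=1}^{n-1}(j-1)\alpha_j\qquad\text{and}\qquad n\pi_n+\sum_{j=1}^{n-1}(j-1)\pi_j.
\]
In both cases, the definition of the $\alpha_j$ gives the required ratio.

It remains to bound $y:=\Pr(A)=\pi_0=(1-q)^n$. The quantity $l\,o(s^l)=l/(s^{-l}-1)$ decreases in $l>0$, because $s^{-l}-1$ is convex and vanishes at $l=0$. So the first term in the bracket of~\eqref{eq:alpha} is at least $o(x)$. Also, $\sum_{j\ge1}(j-1)\pi_j=nq-1+y=G_n(y)$. Therefore
\[
y\ge o(x)(1-y)+\frac{o(s)}{n}\,G_n(y).
\]
Multiplying by $1-x$ and rearranging gives
\[
y-x\ge\frac{s+s^2+\dots+s^n}{n}\,G_n(y)\ge\Big(1-\frac1n\Big)L_n(x)\,G_n(y).
\]
By Theorem~\ref{th:range}, $y\le U_n(x)$. Since $G_n$ is nonincreasing, $y-x\ge(1-1/n)(U_n(x)-x)$, which implies~\eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem~\ref{th:cce}}\label{app:cce}
\begin{proof}
By (P2), $p_i=\E[\Pr(A_i\mid M_i)\mid X]\ge(\mu_i-e_i)_+$. Sufficiency, (P3), and~\eqref{eq:holder} give
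\[
X-\Pr(\Phi\mid X)\le X-P\le\prod_i\mu_i-\prod_i(\mu_i-e_i)_+.
\]
Increasing $\mu_i$ by $\delta$ raises the first product by $\delta\prod_{j\ne i}\mu_j$ and the second by no more than that. So the right side is largest at $\mu_1=\dots=\mu_n=1$, where it equals $1-\prod_i(1-e_i)$. Equality holds for $M_i\equiv1$, independent assumptions of probabilities $1-e_i$, and $\Phi=B=A$.
\end{proof}

\section{Proof of Theorem~\ref{th:mid}}\label{app:mid}
\begin{proof}
The monitor $M^*$ is a continuous, strictly increasing function of $X$, so $\Pr(\Phi\mid M^*)=P+Z$. Theorem~\ref{th:range} gives
\[
|P-M^*|\le\frac{U_n(X)-X}2+D\le\frac{\kappa_n}2+D.
\]
The upper bound follows from $\E[Z]\le r$ and $\E[D]\le e$.

For the converse, set $\Phi=B=A$ throughout. Take the extremal block at a level $x$ with $U_n(x)-x=\kappa_n$. Suppose that some output vector $m$ in its support has $C(m)\ge x+\kappa_n/2$. Then constant monitors $M_i\equiv m_i$, with independent assumptions of probabilities $m_i$, give the error $C(m)-x\ge\kappa_n/2$. If there is no such $m$, the extremal block itself gives an error of at least
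\[
\Pr(\Phi)-\E[C(M_1,\dots,M_n)]\ge(x+\kappa_n)-(x+\kappa_n/2)=\kappa_n/2.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:formula}}\label{app:formula}
\begin{proof}
Relations~\eqref{eq:pmu} and~\eqref{eq:Z} and the bound $\E[D]\le e$ do not depend on the form of $A$ or $X$. Since $|\partial_iC_\psi|\le1$ on $[0,1]^n$,
\[
|\Pr(\Phi\mid X)-X|\le Z+|C_\psi(p)-C_\psi(\mu)|+|C_\psi(\mu)-X|\le Z+D+|C_\psi(\mu)-X|.
\]
By multilinearity, $\partial_i^2C_\psi=0$. Taylor's theorem at $\mu$ therefore gives
\[
X=C_\psi(\mu)+\sum_i\partial_iC_\psi(\mu)\,(M_i-\mu_i)+R,\qquad|R|\le\sum_{i<j}c_{ij}\,|M_i-\mu_i|\,|M_j-\mu_j|.
\]
The linear term has zero mean given $X$, so $\E|X-C_\psi(\mu)|\le\E|R|$. The law of total variance gives $\E[(M_i-\mu_i)^2]\le\Var[M_i]$. By the Cauchy--Schwarz inequality,
\[
\E|R|\le\sum_{i<j}c_{ij}\sqrt{\Var[M_i]\Var[M_j]}.
\]
Together with $\E[Z]\le r$ and $\E[D]\le e$, this proves the theorem.
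\end{proof}

\end{document}
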